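# A CHORD APPROACH FOR SAMPLING CONVEX BILEVEL POLYGONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shukla and Dragotti [12] showed that a convex bilevel polygon with $N$ corner points is determined by $4N$ moments of each of $N+1$ twice differentiated Radon projections. They also showed that its samples supply these moments when the kernel has compact support and reproduces polynomials up to degree $4N-3$.

We give a short, self-contained proof of this theorem. Its one geometric step is that a product of at most $N$ affine functions, each vanishing on a common chord, distinguishes the polygon from any other convex body with the same area and centroid. The proof uses no annihilating filter, back-projection or vertex formula, and it lowers the degree needed for uniqueness from $4N-3$ to $N$.

***Index Terms***— Signal sampling, Finite rate of innovation, Radon transforms, Moments, Convex polygons.

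## 1. INTRODUCTION

A polygonal image is not bandlimited, but finitely many parameters describe it. It is thus a basic example of a signal with finite rate of innovation (FRI) [13]. Proposition 1 of Shukla and Dragotti [12] is a tomographic sampling theorem for such images. Its proof takes directional differences of the samples, introduces a modified kernel for each direction, and recovers a stream of Diracs and their derivatives from each projection by an annihilating filter. The corners are then located by the back-projection argument of [7].

Other routes from moments to polygons are known. Milanfar et al. [8] combine Davis's vertex formula with Prony's method and use complex moments up to order $2N-3$; this was applied to sampling in [11]. Lasserre and Putinar [6] give a short argument by Stokes' theorem, which for a convex $N$-gon uses moments up to degree $2N$. For $N>3$, both require moments that are not linear combinations of the moments of $N+1$ projections, so neither directly gives the tomographic statement. The methods of [2, 1, 10] do work with projections. Like [12], they rest on a Prony system in each direction, after which the directions have to be matched.

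In this paper, we avoid locating the corners and only count them. Given two candidate shapes, we write down a polynomial of degree at most $N$ that has the sign of their difference. Testing against a polynomial of matching sign is the classical uniqueness argument of the Markov moment problem [5], applied in [4] to convex bodies cut out of a known set by one polynomial inequality. Building the polynomial from chords is also an old idea. One chord appears in Herglotz's proof of the four-vertex theorem (see [3]), and Musin [9, Theorem 5] uses a product of chords to count the sign changes of a function on a convex curve. What we add is that chords common to two convex curves control the sign on the whole region between them, and that a polygon needs at most one chord per corner. We have not found the resulting degree bound for general $N$ in earlier work. None of the results cited above is assumed below.

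Section 2 relates projections to moments and constructs the chord polynomial. Section 3 deduces the sampling theorem and examines its sharpness, and Section 4 concludes.

## 2. CHORD APPROACH

Write $z=(x,y)$ and $u_\theta=(\cos\theta,\sin\theta)$. Degree means total degree. A *convex body* is a compact convex subset of $\mathbb R^2$ with nonempty interior. A *convex bilevel polygon* is the indicator function $g=1_P$ of a convex polygon $P$ with $N\ge3$ corner points. Thus, as in [12], the corners specify the signal.

### 2.1. Radon transform

The projection of a bounded, compactly supported function $g$ at the angle $\theta\in[0,\pi)$ is

$$R_g(t,\theta)=\int g(tu_\theta+su_{\theta+\pi/2})\,ds .$$

Let $\mu_n(\theta)$ be the $n$-th moment of its second derivative in $t$, taken in the sense of distributions. By definition, $\mu_n(\theta)=\int R_g(t,\theta)\,(t^n)''\,dt$. Hence $\mu_0=\mu_1=0$, and Fubini's theorem gives

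$$\mu_{n+2}(\theta)=(n+2)(n+1)\int g(z)\,(u_\theta\cdot z)^n\,dz,\qquad n\ge0. \tag{1}$$

We recall the standard passage from projections to planar moments (see, e.g., [8]). Let $P$ and $Q$ be convex bodies whose indicators have the same $\mu_2,\dots,\mu_{N+2}$ at $N+1$ distinct angles in $[0,\pi)$. For $n\le N$,

$$H_n(u)=\int(1_P-1_Q)(z)\,(u\cdot z)^n\,dz$$

is a homogeneous polynomial of degree $n$ in $u\in\mathbb R^2$. By (1), it vanishes on $N+1>n$ lines through the origin, so it is zero. Its coefficients are $\binom n\beta\int(1_P-1_Q)\,x^{n-\beta}y^\beta\,dz$, and therefore

$$\int_P f\,dz=\int_Q f\,dz\quad\text{for every polynomial } f \text{ of degree at most } N. \tag{2}$$

### 2.2. Chord polynomial

Let $P$ be a convex polygon with $N$ corners, and suppose that a convex body $Q\ne P$ satisfies (2). The two bodies have the same area, so neither contains the other. They also have the same centroid, which is interior to both. Since (2) is invariant under translation, we take this point as the origin.

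Let $p(\psi)$ and $q(\psi)$ be the points where the ray in direction $u_\psi$ meets $\partial P$ and $\partial Q$. As $\psi$ goes round the circle, they trace the two boundaries continuously and counterclockwise. We make four observations.

**(a) The boundary of $P$ lies outside $Q$ along at most $N$ arcs.** The set of directions

$$U=\{\psi:\ |p(\psi)|>|q(\psi)|\}$$

is open. It is nonempty because $P\not\subset Q$, and it misses an interval because $Q\not\subset P$. Each component of $U$ is therefore an open arc with two distinct ends, and $p=q$ at both ends. Each such arc contains the direction of a corner of $P$. Otherwise $p$ would trace over it a straight segment with both endpoints in $Q$, and this segment would lie in $Q$ by convexity. Hence $U$ consists of disjoint arcs $I_1,\dots,I_m$ with $1\le m\le N$.

**(b) Each arc is cut off by a common chord.** Let $a_i\neq b_i$ be the points of $\partial P\cap\partial Q$ at the beginning and the end of $I_i$, and put

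$$L_i(z)=\det(b_i-a_i,\ z-a_i).$$

On any counterclockwise convex curve through $a_i$ and $b_i$, the arc from $a_i$ to $b_i$ lies in the half-plane $L_i\le0$, and the remaining arc lies in $L_i\ge0$.¹ This applies to both $\partial P$ and $\partial Q$. Since $L_i$ is affine, on the whole segment $[p(\psi),q(\psi)]$ we have

$$L_i\le0\ \text{ if }\psi\in I_i,\qquad L_i\ge0\ \text{ if }\psi\notin I_i. \tag{3}$$

**(c) The product of the chords has the sign of $1_P-1_Q$.** Define

$$F=-L_1L_2\cdots L_m .$$

A point of $P\setminus Q$ lies on a segment $[p(\psi),q(\psi)]$ with $\psi$ in exactly one of the arcs $I_i$, so $F\ge0$ there by (3). A point of $Q\setminus P$ lies on such a segment with $\psi$ in none of the arcs, so $F\le0$ there.

**(d) The polynomial $F$ distinguishes $P$ from $Q$.** The symmetric difference $P\triangle Q$ of two distinct convex bodies has positive area, while $F$ vanishes only on finitely many lines. Thus

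$$\int_PF\,dz-\int_QF\,dz=\int_{P\triangle Q}|F|\,dz>0 .$$

As $\deg F=m\le N$, this contradicts (2).

We have proved the following.

**Lemma 1.** *If $P$ is a convex polygon with $N$ corner points and $Q$ is a convex body with the same moments up to degree $N$, then $Q=P$.*

> ¹ For completeness, we verify this familiar fact. It says that boundary points $a,b,c$ in counterclockwise order satisfy $\det(b-a,c-a)=\det(a,b)+\det(b,c)+\det(c,a)\ge0$. If none of the three angular gaps exceeds $\pi$, every term is nonnegative. Otherwise, relabel cyclically so that the large gap runs from $c$ to $a$. Then $b=sa+tc$ with $s,t\ge0$, and $s+t\ge1$ because the origin is interior and $b$ is not. The sum equals $(s+t-1)\det(a,c)\ge0$.

### 2.3. Example: the chord polynomial of two squares

Take $P=[-1,1]^2$ and its rotated copy $Q=\{|x|+|y|\le\sqrt2\}$. All four corners of $P$ lie outside $Q$, and the four chords lie on the lines $\pm x\pm y=\sqrt2$. Up to a positive factor,

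$$F=-\bigl(2-(x+y)^2\bigr)\bigl(2-(x-y)^2\bigr).$$

This polynomial is positive on the four triangles of $P\setminus Q$ and nonpositive on $Q$. The two squares are therefore distinguished by their moments up to degree four.

## 3. SAMPLING OF CONVEX POLYGONS

### 3.1. Sampling setup and kernel

Let $\varphi$ be an integrable kernel of compact support, and let $T_x,T_y>0$ be the sampling intervals. The samples of $g$ are

$$S_{j,k}=\int g(x,y)\,\varphi(x/T_x-j,\ y/T_y-k)\,dx\,dy,\qquad j,k\in\mathbb Z. \tag{4}$$

The kernel *reproduces polynomials up to degree $D$* if, for all integers $\alpha,\beta\ge0$ with $\alpha+\beta\le D$, there are coefficients $C^{\alpha,\beta}_{j,k}$ such that

$$\sum_{j,k}C^{\alpha,\beta}_{j,k}\,\varphi(x-j,y-k)=x^\alpha y^\beta. \tag{5}$$

As usual [11, 12], we evaluate (5) at $(x/T_x,y/T_y)$ and integrate against $g$. Only finitely many translates of the kernel meet the support of $g$, so

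$$\int g\,x^\alpha y^\beta\,dz=T_x^\alpha T_y^\beta\sum_{j,k}C^{\alpha,\beta}_{j,k}S_{j,k},\qquad\alpha+\beta\le D. \tag{6}$$

### 3.2. Bilevel polygons

Expanding the power in (1) and inserting (6), we obtain, for every $\theta$ and $0\le n\le D$,

$$\mu_{n+2}(\theta)=(n+2)(n+1)\sum_{\alpha+\beta=n}\binom n\beta(T_x\cos\theta)^\alpha(T_y\sin\theta)^\beta\sum_{j,k}C^{\alpha,\beta}_{j,k}S_{j,k}. \tag{7}$$

If $D\ge N$, these moments include $\mu_2,\dots,\mu_{N+2}$. A convex body that shares them with $P$ at $N+1$ distinct angles satisfies (2), and so equals $P$ by Lemma 1. This completes the proof of the sampling theorem.

**Proposition 1.** *Let $g=1_P$ be a convex bilevel polygon with $N$ corner points. Let it be sampled as in (4) with an integrable, compactly supported kernel that reproduces polynomials up to degree $D\ge N$. Then:*

1. *The samples determine the first $D+3$ moments $\mu_0(\theta),\dots,\mu_{D+2}(\theta)$ of the twice differentiated projection at every angle $\theta$.*
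2. *For any $N+1$ distinct angles $\theta_0,\dots,\theta_N\in[0,\pi)$, the moments $\mu_n(\theta_l)$ with $2\le n\le N+2$ determine $P$ among all convex bodies.*

*In particular, the samples determine $g$ among all convex bilevel polygons.*

Proposition 1 of [12] is the case $D=4N-3$, in which (7) and $\mu_0=\mu_1=0$ give the first $4N$ moments. Its restriction $\tan\theta_l\in\mathbb Q$ is not needed. Nor does the proof need a separate case for angles at which two corners have the same projection.

### 3.3. Sharpness

The following examples play no part in the proof. Let $P$ be the regular polygon with corners $u_{2\pi k/N}$, and let $Q$ be its rotation by $\pi/N$.

*Number of angles.* For $\theta_l=(2l+1)\pi/(2N)$, $0\le l<N$, reflection in the line spanned by $u_{\theta_l}$ exchanges $P$ and $Q$ and preserves $u_{\theta_l}\cdot z$. The two polygons have identical projections at these $N$ angles. So when arbitrary angles are allowed, $N+1$ cannot be replaced by $N$.

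*Degree of the moments.* Put $w=x+iy$. By rotational symmetry, the integrals of $w^r\bar w^s$ over $P$ and $Q$ vanish unless $N$ divides $r-s$. For $r+s<N$ this leaves only $r=s$, and $|w|^{2r}$ is invariant under rotation. Hence $P$ and $Q$ have the same moments up to degree $N-1$, and the degree in Lemma 1 cannot be lowered.

*Degree of the kernel.* Let $\Delta=\{(j,k)\in\mathbb Z^2: j,k\ge0,\ j+k\le N-1\}$. The polynomials

$$\lambda_{j,k}(x,y)=\binom xj\binom yk\binom{N-1-x-y}{N-1-j-k},\qquad(j,k)\in\Delta,$$

form the Lagrange basis on $\Delta$ for degree at most $N-1$. Define $\varphi(x-j,y-k)=\lambda_{j,k}(x,y)$ for $(x,y)\in[0,1)^2$ and $(j,k)\in\Delta$, and set $\varphi=0$ elsewhere. If $\deg f\le N-1$, then

$$\sum_{j,k}f(j,k)\,\varphi(x-j,y-k)=f(x,y)$$

on $[0,1)^2$. Applying this to the integer translates of $f$ gives the identity everywhere, so $\varphi$ reproduces polynomials up to degree $N-1$.

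On $[0,1)^2$, every integer translate of $\varphi$ is a polynomial of degree at most $N-1$. Scale and translate $P$ and $Q$ together into this cell, and take $T_x=T_y=1$. Their moments up to degree $N-1$ still agree, so their samples coincide. Thus the hypothesis $D\ge N$ cannot be weakened for the class of kernels in Proposition 1, although a particular kernel may do better.

## 4. CONCLUSION

We have derived the polygon sampling theorem of [12] from the sign of a single product of chords. The same argument shows that reproduction up to degree $N$ suffices, and that the polygon is unique among all convex bodies. The projection moments are given explicitly by (7). The step from these moments to the polygon is a uniqueness proof and not a new algorithm; to compute the corners, the methods of [8, 12] remain available at their higher degrees.
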